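# How Much Memory Does Anatomy Need When the Storage Order Is Known?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Anatomize algorithm of Xiao and Tao computes an l-diverse anatomy of minimum reconstruction error in a few sequential scans, with memory proportional to the number of sensitive values. We ask what this task costs when the adversary knows the algorithm and the order in which the table is stored. If its buckets are read front to back, Anatomize can disclose almost every sensitive value to such an adversary.

Call an algorithm ε-private if exchanging the values of two members of a published group changes the probability of the output by a factor of at most e^ε. Fix l, let 0 ≤ ε ≤ 1, and consider tables of at most n tuples over a sensitive domain of size λ ≤ n^{O(1)}. We prove that, in the worst case, ε-private anatomy of minimum error takes as many expected scans as merge-sorting **min{n, λ, 1/ε²}** records. This holds up to a constant factor in the number of scans and a factor O(log n) in the number of records. Without privacy, O(1) words of memory and O(1) expected scans suffice. The lower bound concerns sequential scans. It is unconditional, and allows any encoding of intermediate files and unlimited secret randomness.

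## 1. INTRODUCTION

Anatomy [21] divides a table into groups. It publishes a quasi-identifier table (QIT), which gives each tuple's quasi-identifiers and group, and a sensitive table (ST), which counts the sensitive values in each group. If no value fills more than 1/l of any group, an adversary is meant to guess a person's value with probability at most 1/l.

The accompanying algorithm, *Anatomize*, hashes the tuples into one bucket per sensitive value. It then repeatedly forms a group from the l largest buckets, taking one tuple from each. The text of [21] takes a random tuple, and the pseudocode an arbitrary one. The implementation behind the linear I/O bound [21, Theorem 3] reads each bucket through a single buffer page. Done in the natural way, this takes the *first* remaining tuple.

### 1.1 Defects of Sequential Anatomizing

Suppose that a clinic stores its patients in order of age, and runs this implementation with l = 2, breaking ties alphabetically. Table 1 shows the outcome.

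| Position | Age | Disease (hidden) | Group-ID | Diseases of the group in the ST |
|---|---|---|---|---|
| 1 | 22 | gastritis | 3 | flu, gastritis |
| 2 | 31 | flu | 1 | flu, dyspepsia |
| 3 | 38 | flu | 2 | flu, dyspepsia |
| 4 | 47 | dyspepsia | 1 | flu, dyspepsia |
| 5 | 56 | flu | 3 | flu, gastritis |
| 6 | 64 | dyspepsia | 2 | flu, dyspepsia |

**Table 1: A 2-diverse anatomy that discloses everything**

The flu patients of groups 1, 2 and 3 must have increasing positions. These lie in {2, 4}, {3, 6} and {1, 5}, respectively, so they are 2, 3 and 5. All six diseases follow.

Shuffling the whole table beforehand removes the leak, but a merge-based shuffle costs as much as sorting. This raises our question: *how many scans, and how much memory, does anatomy need if its privacy guarantee is to hold against this adversary?*

### 1.2 Rationale of the Solution

Take l = 2 and a table in which half of the patients have flu. Every group must be exactly half flu, whereas a typical stretch of W tuples has a surplus or deficit of about √W. An algorithm that works on W tuples at a time must pair this surplus with tuples elsewhere. Being paired elsewhere is then evidence about a person's disease, of strength about 1/√W at best. This suggests that privacy loss ε requires W ≈ 1/ε².

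To prove it, we must exclude algorithms that do not work stretch by stretch, such as those that compute group labels from a secret key. To attain it, we must stop the surpluses from accumulating along the file, even on tables that are far from random.

### 1.3 Contributions

First, we show that Table 1 is not an accident. There are nearly uniform frequencies for which sequential Anatomize discloses a 1 − o(1) fraction of the values, even when the values are assigned to positions at random.

Second, we prove a lower bound for every ε-private algorithm that minimizes the reconstruction error. Let w = min{n, λ, 1/ε²} and Log x = max{1, log_m x}. For fixed l, with M words of memory and m read and m write heads per scan, some table of at most n tuples requires

  Ω( Log( w / (M log n) ) )

expected scans.

Third, we give algorithms that handle every eligible table in

  O( Log( w log n / M ) )

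expected scans, provided m ≥ 4l and M is a large enough multiple of m.

For constant m, a constant number of scans therefore needs memory w, up to logarithmic factors. When ε = 0 and λ ≤ n, memory nearly linear in λ is necessary. When ε is a positive constant, O(log n) words suffice for any polynomial-size domain.

Section 2 reviews earlier work. Section 3 defines the problem and analyzes the attack. Section 4 proves the lower bound, and Section 5 presents the algorithms. Section 6 lists the remaining questions.

## 2. RELATED WORK

Sweeney [18] observed that the order of published tuples can leak information, and recommended randomizing it. Wong et al. [20] and Zhang et al. [23] studied adversaries who know the anonymization algorithm. The closest work is that of Xiao, Tao and Koudas [22], whose *transparent* algorithms resist such adversaries and run in O(n² log n) time. Our random dealing of tuples to balanced classes follows the Assign step of their algorithm Ace. We know of no earlier bounds on the memory or scans that this kind of privacy requires.

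For ε = 0, our condition is the *coarsening at random* of Heitjan and Rubin [12]. We relax it in the manner of differential privacy [6], though it is weaker than differential privacy. It limits what the algorithm leaks beyond the published counts. It does not prevent attacks that learn from those counts, such as Kifer's [14].

Dinur et al. [5] separated the memory needed by private and non-private streaming algorithms under cryptographic assumptions. Epasto, Lyu and Manurangsi [7] gave unconditional separations. Both concern differentially private estimation, without rewritable external files. Chan et al. [4] showed that relaxing obliviousness to differential obliviousness can avoid the cost of sorting, using noisy counts to manage a buffer. Lower bounds in that line of work [4, 11] treat records as indivisible.

Our machine model is a form of the read/write streams of Grohe, Hernich and Schweikardt [9, 10]. The skeletons of Section 4.2 are adapted from their work and from Beame, Jayram and Rudra [2]. In their problems, the input dictates which records must be brought together. Anatomy lets the algorithm choose, and easy choices always exist. Our task is to show that privacy excludes every easy choice.

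The algorithms use several standard tools: frequent-item counting [16], the wrap-around rule [15], pairwise independent hashing [3], randomized response [19], geometric noise [8], and mixing in a rare fallback to absorb failures, as in [1]. We also use standard tail bounds [17], chiefly Hoeffding's inequality [13]. It states that a sum of q variables in [0,1], independent or sampled without replacement, deviates from its mean by z or more with probability at most 2exp(−2z²/q).

## 3. FORMALIZATION

The microdata is a file of n tuples with sensitive values s = (s₁, …, sₙ) in {1, …, λ}. The position of a tuple is treated as one of its quasi-identifiers, and all quasi-identifiers are public. The table is *eligible* if no value occurs more than n/l times.

Throughout, l ≥ 2 is fixed, and hidden constants may depend on it. We assume λ ≤ n^{O(1)}. A word has Θ(log n) bits, and a tuple occupies O(1) words.

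### 3.1 Concepts

Let n_G(v) count the value v in group G. The group is *l-diverse* if n_G(v) ≤ |G|/l for all v. Summing the tuple errors of [21] over each group gives the reconstruction error

  RCE = n − Σ_G Σ_v n_G(v)²/|G|.  (1)

In an l-diverse group, the inner sum is at most max_v n_G(v) ≤ ⌊|G|/l⌋. Hence RCE ≥ n − ⌊n/l⌋. Anatomize attains this value.

**DEFINITION 1. (Optimal anatomy)** An anatomy is *optimal* if its groups are l-diverse and its RCE is n − ⌊n/l⌋.

A set is *balanced*, with *width* k and *depth* j, if it contains k different values, each j times. By (1), balanced groups of width at least l and total depth ⌊n/l⌋ form an optimal anatomy.

**DEFINITION 2. (ε-privacy)** Let 0 ≤ ε ≤ 1. An algorithm is *ε-private* if

  Pr[o | s] ≤ e^ε Pr[o | s′]

for every table s, every output o, and every s′ obtained by exchanging the values of two tuples in one group of o. Here o consists of the QIT and ST exactly as published, including the order of their records.

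**DEFINITION 3. (Scan)** In a *scan*, an algorithm places up to m read heads on existing files and up to m write heads on new files. The heads move forward only, at speeds of its choosing. Its *configuration* consists of its memory and the locations of its heads, and occupies at most M words. The final configuration names one file as the QIT and one as the ST.

A deterministic algorithm chooses each step as any function of the scan number, the configuration, and the records under the read heads. A randomized algorithm is a distribution over deterministic ones, and the draw is secret. This permits unlimited secret keys, although our own algorithms need only fresh coins.

We assume that m ≥ 4l and that M/m exceeds a sufficiently large constant. CPU time is not counted.

### 3.2 Privacy Preservation

Definition 2 restores the guarantee intended in [21], up to the factor e^ε.

**LEMMA 1.** *Suppose that an adversary's prior is invariant under permuting the sensitive values among tuples. The adversary sees the output of a known ε-private algorithm, and learns the values of a fixed set of tuples outside group G. For each t ∈ G and each v, the posterior probability of s_t = v is at most e^ε/l.*

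PROOF. For t′ ∈ G, exchanging the values of t and t′ preserves the prior and the side information. So the posterior of s_t = v is at most e^ε times that of s_{t′} = v. Averaging over t′ gives the bound e^ε n_G(v)/|G| ≤ e^ε/l. ∎

### 3.3 Comparison with Anatomize

**THEOREM 1.** *Let l + 1 values have counts n₁ < … < n_{l+1}, with consecutive differences between n^{2/3} and 2n^{2/3}. Assign them to positions uniformly at random, and run Anatomize with first-in, first-out buckets. With probability 1 − o(1), the adversary recovers all but O(n^{0.9}) sensitive values.*

PROOF. Each iteration skips one smallest bucket. Until all sizes are equal, this reduces that bucket's gap to the largest size by one and leaves the other gaps unchanged. So the sizes become equal after O(n^{2/3}) iterations. Thereafter they differ by at most one.

Consider a later iteration in which the sizes are j or j + 1. Its tuple with value v is the j-th or (j+1)-th last occurrence of v. By Hoeffding's inequality, with probability 1 − o(1), every suffix of length x contains x n_v/n ± O(√(n log n)) copies of every v. The tuple's distance from the end of the file is then

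  j n/n_v ± O(√(n log n)).

Since n/n_v − n/n_{v+1} = Ω(n^{−1/3}), rarer values come earlier within the group whenever j ≥ n^{0.9}. The adversary sorts each group's members by position, sorts its values by their total counts in the ST, and matches the two lists. Fewer than l groups are disturbed by residue tuples. ∎

## 4. A LOWER BOUND ON THE NUMBER OF SCANS

Let S ≥ log₂ n bound the number of bits in a configuration.

**THEOREM 2.** *There is an even integer C, depending only on l, with the following property. For integers r ≥ 1 and K, put*

  *D = m^{3r},  c = CSD³,  N = Kc,  n = lN/2.*

*Suppose that K ≥ CD³, λ ≥ Cn·m^r and ε²c ≤ 1/(CD⁶). Then no ε-private algorithm that always outputs an optimal anatomy finishes within r scans, with probability at least 1/2, on every eligible table of n tuples.*

For the rest of this section, take C large and assume that such an algorithm exists.

### 4.1 The Hard Tables

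In a *hard table*, half of the first N tuples have value 1. The other half have distinct *rare* values from {l, …, λ}. They are followed by N/2 copies of each of 2, …, l − 1, in a fixed order. We draw a hard table uniformly at random.

Divide the first N positions into K consecutive *chunks* of size c. For t ≤ N, let x_t = +1 if s_t = 1, and x_t = −1 otherwise.

**LEMMA 2.** *The output matches the first N tuples into N/2 couples. Each couple holds the value 1 and one rare value named in the ST. Given the output and the values in any other couples, each member t of a couple satisfies |E x_t| ≤ ε/2.*

PROOF. Optimality forces equality in the bound following (1). So every value present in a group G occurs exactly |G|/l times. Each of 1, …, l − 1 occurs n/l times in total, and must therefore be present in every group. The remaining value of G is rare, so |G| = l. This gives the couples.

The hard tables consistent with the output correspond to the 2^{N/2} ways of placing the rare values within their couples. They have equal prior probability. By ε-privacy, the two placements in one couple have conditional odds within e^{±ε}, given all other placements. Thus |E x_t| ≤ tanh(ε/2) ≤ ε/2. Averaging gives the claim when fewer couples are known. ∎

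### 4.2 Few Scans Concentrate the Couples

Consider a run with at most r scans. We divide every file into *segments*, each with a set of *source* chunks.

The input segments are the chunks, with the fixed tail attached to the last one. Each chunk is its own source. An *epoch* is a maximal sequence of steps within one scan during which no read head changes segment. A head at the end of a file counts as being in its last segment. The records that an epoch writes to a file form a segment. Its sources are all sources of the segments under the read heads.

By induction, scan j has at most Km^j epochs, and each segment it writes has at most m^j sources.

The *skeleton* of the run lists the first and last configuration of every epoch, and marks the ends of scans. There are at most 2Km^r epochs, so there are at most 2^{6SKm^r} skeletons over all choices of coins. Since K! ≤ 2^{SK} and c = CSD³,

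  (number of skeletons) · K! ≤ 2^{7SKm^r} ≤ 2^{N/(256m^r)}.  (2)

A skeleton determines all segment boundaries and sources. Moreover, *for fixed coins and a fixed skeleton, a segment's content is a function of its source chunks.* This follows by induction over the epochs, because each starts from a recorded configuration and reads only its own segments.

Call an output *concentrated* if there are at most KD unordered pairs of chunks {A, B}, with A = B allowed, that together carry at least N/4 couples.

**LEMMA 3.** *The output is concentrated with probability at least 3/8.*

PROOF. In a run with at most r scans, call a rare value *stray* if the chunk containing it is not a source of its ST record. Call a couple *near* if the chunks of both its members are sources of that record. We show that correctness makes strays uncommon, and that privacy then makes many couples near.

*Few values are stray.* Fix the coins, the positions of the value 1, a skeleton, and an ordering of the chunks. For this skeleton, the value in each ST record is a function of its source chunks. Extend that function arbitrarily where it is undefined.

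Reveal the rare values one at a time, chunk by chunk in the chosen order. Call a revealed value a *hit* if it equals the function value of some ST record whose sources all precede the current chunk. There are n records, and each rare value is uniform over at least λ/2 unused values. So each is a hit with conditional probability at most 2n/λ. For y = ⌈N/(64m^r)⌉, the probability of at least y hits is at most

  binom(N/2, y)·(2n/λ)^y ≤ (64e·n·m^r/λ)^y ≤ 2^{−y}.

Now suppose that a run has at least N/32 strays, and use its skeleton. In a random ordering, a stray's chunk follows all sources of its record with probability at least 1/(m^r + 1). The stray is then a hit. So some ordering yields at least y hits. By (2) and a union bound, such runs have total probability at most 1/16.

*Many couples are near.* Condition on the output only. Fix any skeleton under which more than N/4 couples are not near. Each such couple has a member outside the sources of its record. By Lemma 2, that member holds the rare value with conditional probability at least 1/4. By Chernoff's bound, fewer than N/32 values are stray under this skeleton with probability at most e^{−N/128}. By (2), the probability that this happens for any such skeleton is at most 1/16.

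Hence, with probability at least 1/2 − 1/8, the run uses at most r scans and has at least N/4 near couples. The ST has at most Km^r segments, each with at most m^r sources. The near couples therefore lie on at most Km^{3r} = KD pairs of chunks. ∎

### 4.3 Privacy Disperses the Couples

Let H be the number of couples inside a single chunk. For distinct chunks A and B, let J_AB be the number of couples joining them, divided by c. Thus Σ_B J_AB ≤ 1. Put γ = 2^{−19}D^{−3}. For large C, the hypotheses of Theorem 2 give

  1/K, 1/c, ε√c ≤ γ/64.  (3)

**LEMMA 4.** *With probability at least 15/16, H ≤ γN/2.*

PROOF. Let X_A = Σ_{t∈A} x_t. The vector x is a uniformly random sign vector with sum zero, so

  E X_A² = c(N − c)/(N − 1) ≥ c(1 − 1/K).

Given the output o, X_A is a sum of d_A ≤ c signs, one for each couple with exactly one member in A. Subtract from each sign its conditional mean given the earlier signs. The resulting martingale has second moment at most d_A. By Lemma 2, the subtracted terms total at most εd_A in absolute value. Hence

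  E[X_A² | o] ≤ d_A(1 + ε√c)².

Since Σ_A d_A = N − 2H, summing gives N(1 − 1/K) ≤ (N − 2E H)(1 + ε√c)². Therefore E H ≤ N(1/(2K) + ε√c) ≤ γN/32. Markov's inequality completes the proof. ∎

**LEMMA 5.** *There is an absolute constant C₀ such that, for all signs σ ∈ {−1, +1}^K,*

  *E exp( −H/c − Σ_{A<B} J_AB σ_A σ_B ) ≤ C₀ e^{γK/4}.*

PROOF. Let θ = 1/√c and Φ = Σ_A σ_A X_A. We estimate E e^{θΦ} in two ways.

First, x consists of independent fair signs conditioned on having sum zero. So

  E e^{θΦ} = (cosh θ)^N · P_θ(Σ x_t = 0) / P₀(Σ x_t = 0),

where under P_θ the signs are independent, with mean σ_A tanh θ in chunk A. At least N/2 of them share a success probability in [1/4, 3/4]. The numerator is thus O(N^{−1/2}), while the denominator is Ω(N^{−1/2}). Consequently,

  E e^{θΦ} ≤ C₀ e^{K/2}.  (4)

Second, fix the output. Let q count the couples that join chunks of opposite signs. Each adds ±2 to Φ, and every other couple adds zero. Applying Lemma 2 one couple at a time,

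  E[e^{θΦ} | o] ≥ (cosh 2θ − ε sinh 2θ)^q ≥ exp( 2θ²q − N(θ⁴ + 2εθ) ).

Here we used q ≤ N/2, ln cosh z ≥ z²/2 − z⁴/12, and ln(1 − z) ≥ −2z for 0 ≤ z ≤ 1/2.

Summing 1 − σ_Aσ_B over all couples gives 2q, so

  2θ²q = K/2 − H/c − Σ_{A<B} J_AB σ_A σ_B.

By (3), N(θ⁴ + 2εθ) = K(1/c + 2ε√c) ≤ γK/4. Averaging over o and comparing with (4) proves the lemma. ∎

PROOF OF THEOREM 2. By Lemmas 3 and 4, with probability at least 1/4 the output is concentrated and has H ≤ γN/2. Fix such an output. Then at most KD pairs of distinct chunks have total J-weight at least K/8.

Form a graph from the pairs with J_AB ≥ 1/(16D). They have total weight at least K/16, so there are at least K/16 edges. Every degree is at most 16D. A greedy choice therefore gives a matching with at least K/(2⁹D) edges.

Choose σ uniformly at random, and condition on the products σ_Aσ_B along the matching. Every other product has conditional mean zero. To see this, flip the sign of one of its chunks together with that chunk's partner, if it has one. Jensen's inequality now gives

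  E_σ exp( −Σ_{A<B} J_AB σ_A σ_B ) ≥ Π_{matched A,B} cosh J_AB ≥ e^{γK},

because ln cosh(1/(16D)) ≥ 2^{−10}D^{−2}.

Also H/c ≤ γK/2. Averaging Lemma 5 over σ thus yields e^{γK/2}/4 ≤ C₀e^{γK/4}. Since γK ≥ 2^{−19}C, this is false for large C. ∎

## 5. NEARLY-OPTIMAL PRIVATE ALGORITHMS

### 5.1 Reduction to Few Colours

Suppose that tuples come in several kinds, and that several parts have prescribed quotas of each kind. To *deal* the tuples, read them in order. Send each to a part with probability proportional to that part's unfilled quota for its kind. All assignments meeting the quotas are equally likely, and their probability depends only on the quotas.

**LEMMA 6.** *With O(1) words and O(1) expected scans, we can map the sensitive values to colours and divide an eligible table into O(1) classes, such that:*

1. *each class is balanced in its colours, with width between l and 2l − 1;*
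2. *the depths sum to ⌊n/l⌋;*
3. *the probability of each outcome is unchanged when two tuples of one class exchange values.*

PROOF. The Misra–Gries algorithm [16], followed by a verifying scan, finds all values occurring more than n/(8l²) times, using O(l²) counters. Give each of these its own colour, in increasing order of value.

Hash the remaining values to 2l further colours, pairwise independently. The count of such a colour has mean at most n/(2l) and variance at most n²/(16l³). By Chebyshev's inequality and a union bound, all these counts are at most n/l with probability at least 1/2. Repeat until they are. The distribution of the resulting map depends only on the table's value counts.

Imagine the colours listed with multiplicity, equal colours adjacent. Put the i-th entry in row i mod ⌊n/l⌋. Every row then has between l and 2l − 1 colours, all distinct. Consecutive rows differ only where a colour starts or ends, so there are O(1) runs of identical rows. Each run gives the quotas of one class. Deal the tuples to these classes. ∎

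The following subroutine turns balanced sets into groups.

**Match.** The input is a file of consecutive *pools*, all balanced in the same k colours with depth j. Shuffle each pool uniformly. Distribute the file into one bucket per colour, and let the i-th tuples of the buckets form group i. Within a group, write the QIT records by position and the ST records by value.

Groups stay inside pools. Each ordered list of groups with one tuple per colour has probability (j!)^{−k} in its pool. Hence Match is 0-private.

To shuffle, permute runs of Θ(M) tuples in memory and merge them m at a time. Take each next tuple from a run with probability proportional to that run's remaining length. This is exactly uniform, and handles all pools in O(Log(jk/M)) scans.

Applying Match to each class gives an optimal anatomy. If privacy is not required, the shuffle can be omitted, and O(1) words and O(1) expected scans suffice.

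### 5.2 Exact Privacy

**THEOREM 3.** *A 0-private algorithm computes an optimal anatomy of every eligible table in O(Log(min{n, λ}/M)) expected scans.*

PROOF. Match gives the bound in terms of n. For the bound in terms of λ, we refine the classes. We maintain that, in each class, the values of each colour lie in a known interval of length at most ρ. Initially ρ = λ.

Cut each interval into f = ⌊m/(2l)⌋ ≥ 2 nearly equal subintervals, and count the tuples of that colour in each. For a class of depth j, imagine one column of height j per colour, listing its subintervals in order with multiplicity. The rows form at most 2lf ≤ m runs of identical rows. Deal the tuples into one subclass per run, using (colour, subinterval) as the kind.

This preserves widths and total depth, and replaces ρ by ⌈ρ/f⌉. One level takes O(1) scans for all classes together. One head runs ahead to count, another deals to m files, and the files are then concatenated.

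After O(Log(λ/M)) levels, ρ is a small enough fraction of M to use subintervals of length one and keep all quotas in memory. The final subclasses are balanced in their actual values, and we publish them as groups. Their tuples need not be moved: each is labelled as it is dealt, and the ST is written from the quotas. The anatomy is optimal.

Two members of a final group share a class at every level. Exchanging their values preserves all quotas, and the probability of every deal. The order of the output depends only on the deals and quotas, so the algorithm is 0-private. ∎

### 5.3 The Algorithm for ε > 0

We process each class of Lemma 6 separately. Let its colours be 1, …, k. For a large constant C₁, set

  a = ⌈(6k + 6)/ε⌉,  α = 1/a,

  W = the least multiple of 2k that is at least C₁a² ln n,

  μ = W/(2k),  Δ = αμ/10,  β = √(W ln n).

Then

  a ln n ≤ β ≤ αW/√C₁.  (5)

Constants hidden in O(β) will not depend on C₁. Thus every O(β) term can be made smaller than any fixed fraction of αW.

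A class with fewer than W tuples goes directly to Match. From a larger class, deal off a balanced part of fewer than W tuples, also for Match, so that the remaining size is a multiple of W. We may therefore assume W ≤ n.

*Noise* means a fresh integer z drawn with probability proportional to e^{−α|z|}. For integers p, q ≥ 0, define

  F(p, q) = 2^{p+q} / binom(p + q, p),

  δ(p, q) = |p − μ| + |q − μ|,

  F*(p, q) = min{ F(p, q), exp(α·max{0, 3Δ − δ(p, q)}) }.

Figure 1 gives the algorithm. *Flattening* makes every stretch of the file roughly balanced. *Enrichment* creates buckets that each slightly favour one colour. *Pooling* uses these buckets to cancel the current surplus, while cutting off exactly balanced pools.

```
Algorithm Steer
/* Flattening */
 1. for v = 1 to k
 2.   cut the file into blocks of W tuples; shuffle each block
 3.   g[i] = (count of colour v in block i) + noise;
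      abort if some |g[i]| > 2n
 4.   give each tuple of block i weight (g[i] - average of g)/W
 5.   write blocks of weight >= 0 to file P, the others to file Q
 6.   merge P and Q tuple by tuple, taking from P exactly when
      the total weight taken so far is <= 0
 7. cut the file into blocks of W tuples; shuffle each block
/* Enrichment */
 8. send each tuple, with probability α, to the bucket of its colour,
    and otherwise to a uniformly random one of the k buckets
/* Pooling */
 9. L = the first μ tuples of each bucket (abort if there are too few)
10. repeat
11.   y[v] = count of colour v in L, for all v
12.   ŷ[v] = y[v] + noise for v < k;  ŷ[k] = kμ - sum of the others
13.   x[v] = 2μ - a(ŷ[v] - μ); abort unless 0 <= x[v] <= W for all v
14.   if some bucket v has fewer than x[v] unread tuples,
        emit L and all unread tuples as the last pool; go to 19
15.   A = the next x[v] tuples of bucket v, for all v
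16.   p[v] = 2μ - y[v];  q[v] = (count of colour v in A) - p[v];
      abort if any of these is negative
17.   abort with probability 1 - Π_v F*(p[v],q[v]) / F(p[v],q[v])
18.   deal A into R (quotas p) and L' (quotas q);
      emit the pool L ∪ R;  L = L'
19. apply Match to the pools, treating the last one separately
```
**Figure 1: The algorithm Steer**

The weights in Line 4 sum to zero, so Line 6 never calls on an empty file while tuples remain. We always have |L| = W/2 and |A| = W. Each pool of Line 18 has 2μ tuples of every colour, so the last pool is balanced too.

**Fallback.** With probability 1/n, we skip Steer and apply Match to its whole input. We do the same, with fresh coins, if Steer aborts. Nothing from an aborted run is published.

**PROPERTY 1.** *Changing p or q by one changes ln F\*(p, q) by at most α. If δ(p, q) ≤ Δ, then F\*(p, q) = F(p, q).*

PROOF. For large C₁, αΔ = α²W/(20k) ≥ ln n ≥ ln(2μ + 1). In particular, Δ ≥ 1.

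Since F ≥ 1, we have F* = 1 wherever δ ≥ 3Δ. It remains to consider two adjacent points that both have δ ≤ 3Δ + 1 ≤ 4Δ. There,

  F(p + 1, q)/F(p, q) = 1 + (p + 1 − q)/(p + q + 1),

which is within 4Δ/μ = 0.4α of 1. So ln F changes by at most α. The same holds for the logarithm of the other term in the minimum. The argument for q is symmetric.

If δ ≤ Δ, a shortest path from (μ, μ) gives F ≤ F(μ, μ)e^{αΔ} ≤ (2μ + 1)e^{αΔ} ≤ e^{2αΔ}. Hence F attains the minimum. ∎

Call a run *regular* if the following three conditions hold.

- Every noise is O(β) in absolute value.
- In every contiguous part of a shuffled block, each colour count is within O(β) of its mean.
- For every interval of at most 4kW tuples entering Line 8, the number of each colour sent to each bucket is within O(β) of its mean.

These are O(n²) events. By Hoeffding's inequality and (5), the constants can be chosen so that each fails with probability at most n^{−6}. Since n ≥ W is large, a run is regular with probability at least 1 − n^{−3}, *on every table*.

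**PROPERTY 2.** *In a regular run, any x ≤ W consecutive tuples of bucket v include*

  *x·( α·1[u = v] + (1 − α)/k ) ± O(β)*

*tuples of colour u.*

PROOF. We first show that, after iteration v of Lines 1–6, every block has W/k ± O(β) tuples of each colour u ≤ v.

A new block consists of at most four contiguous parts of old blocks. Each part has the colour proportions of its old block, up to an error O(β) in each count. This preserves the claim for u < v, with a larger constant.

For colour v, a part I contains |I|/k + weight(I) ± O(β) tuples. Individual weights are O(1), so Line 6 keeps the running total O(1). Every new block therefore has total weight O(1), which proves the claim for v.

After Line 7, it follows that every interval I of at most 4kW tuples has |I|/k ± O(β) tuples of each colour. It sends

  (|I|/k)·( α·1[u = v] + (1 − α)/k ) ± O(β)

tuples of colour u to bucket v. Summing over u, it sends |I|/k ± O(β) tuples to that bucket. An interval of length 4kW thus sends more than W. So x ≤ W consecutive tuples of a bucket are the contribution of an interval I with |I| ≤ 4kW and |I|/k = x ± O(β). ∎

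**PROPERTY 3.** *A regular run does not abort, and its last pool has O(W) tuples.*

PROOF. Line 3 does not abort, since W + O(β) ≤ 2n. Line 9 does not abort, since each bucket has at least W/k − O(β) ≥ μ tuples.

By Property 2, initially y_v = μ ± O(β). Suppose that this holds at the start of a round. Then p_v = μ ± O(β). Also x_v = 2μ ± O(aβ), which lies in [0, W] by (5). Property 2 shows that the count of colour v in A is

  αx_v + (1 − α)·2μ ± O(β) = 3μ − ŷ_v ± O(β).

Therefore

  q_v = μ + (y_v − ŷ_v) ± O(β) = μ ± O(β).

The last constant comes only from the noise and Property 2. It does not depend on the earlier deviation of y. Since q is the next y, the errors do not accumulate. For large C₁, we have δ(p_v, q_v) ≤ Δ in every round. By Property 1, Lines 16 and 17 do not abort.

At the end, let z_v tuples be unread in bucket v, and let z = max_v z_v. Some z_v is less than W. By Property 2, the count of colour v in the last pool is

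  μ + αz_v + (1 − α)(Σ_u z_u)/k ± O(β)(1 + z/W).

These counts are all equal. Hence α(z − W) ≤ O(β)(1 + z/W) ≤ α(W + z)/2, which gives z ≤ 3W. ∎

### 5.4 Analysis

**THEOREM 4.** *For 0 < ε ≤ 1, the algorithm of Section 5.3 is ε-private and always outputs an optimal anatomy. On every eligible table it uses O(Log(ε^{−2} log n / M)) expected scans.*

PROOF. Every group has one tuple of each colour of its class, so the anatomy is optimal.

*Cost.* There are O(1) shuffles of blocks or pools of size O(W) in a regular run. Each takes O(Log(W/M)) scans. Pooling takes O(1) scans even if W > M, because the next y equals q and is known before the deal. One scan writes the sets A and their quotas, a second deals them, and a third assembles the pools. The other lines also take O(1) scans. Irregular runs and fallbacks have probability O(1/n), and cost O(log n) scans.

*Privacy of completed runs.* Fix a run of Steer that does not abort, whether regular or not. Its *transcript* consists of the shuffles of Lines 2 and 7, all noisy counts, each tuple's bucket, the sets R, and the ordered groups. The transcript determines the membership of every block, bucket and pool, without reference to sensitive values.

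In one round, the probability of passing Line 17 and dealing a particular R is

  Π_v F*(p_v, q_v) / [ F(p_v, q_v)·binom(p_v + q_v, p_v) ] = 2^{−W} Π_v F*(p_v, q_v).  (6)

Exchange the values of two members of one group. They lie in the same pool, so all pools stay balanced. The same sets R therefore meet their new quotas. The transcript remains possible and gives the same output. Its log-probability changes by at most the sum of four terms:

- **2kα from Line 3.** In each of the k iterations, at most two counts change, each by one.
- **4kα from Line 8.** For each of the two tuples, the likelihood ratio is at most 1 + kα/(1 − α) ≤ e^{2kα}.
- **2α from Line 12.** Only the set L of this pool is affected, and at most two of its counts change, each by one.
- **4α from (6).** The counts of this pool's L and R undergo at most four unit changes, and Property 1 applies.

The shuffles and Match contribute no change. The total is (6k + 6)α ≤ ε.

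*Privacy with the fallback.* Let V(o | s) be the probability that Steer completes with output o. Summing over transcripts gives V(o | s) ≤ e^ε V(o | s′). Let U be the output distribution of the fallback, so that U(o | s) = U(o | s′). The overall probability of o is

  (1 − 1/n)·V(o | s) + φ(s)·U(o | s),

where φ(s) is the probability of falling back. By Property 3, 1/n ≤ φ(s) ≤ 1/n + n^{−3} for every s. Thus φ(s)/φ(s′) ≤ 1 + n^{−2}. This is at most e^ε, because W ≤ n implies ε ≥ n^{−1/2}.

Finally, the exchange affects no other class. It also leaves the probabilities of the colouring and the initial deals unchanged. ∎

We can now answer the question of Section 1.1.

**THEOREM 5.** *Fix l ≥ 2. Let 0 ≤ ε ≤ 1, λ ≤ n^{O(1)} and w = min{n, λ, 1/ε²}, with 1/0 = ∞. In the model of Section 3.1, consider ε-private algorithms that output an optimal anatomy of every eligible table with at most n tuples. The least possible worst-case expected number of scans is*

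  *Ω( Log( w/(M log n) ) )  and  O( Log( w log n / M ) ).*

PROOF. The upper bound follows from Theorems 3 and 4.

For the lower bound, suppose that the expected number of scans is always at most r₀, and let r = ⌈2r₀⌉. By Markov's inequality, the algorithm finishes within r scans with probability at least 1/2.

Apply Theorem 2 with S = Θ(M log n) and K = CD³. Its hard tables have O(Sm^{18r}) tuples. Its other hypotheses hold once λ and 1/ε² exceed suitable constant multiples of Sm^{19r} and Sm^{27r}, respectively. Therefore w = O(Sm^{27r}), which gives the bound. ∎

## 6. CONCLUSIONS

For fixed l, finding an optimal anatomy takes constant memory and a constant expected number of scans. Finding one that is ε-private takes, in the worst case and up to the factors in Theorem 5, as many scans as merge-sorting min{n, λ, 1/ε²} records. The memory that Anatomize spends is thus unnecessary for minimizing the error, but nearly necessary for exact privacy in a constant number of scans with a constant number of heads.

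Three questions remain open. First, our lower bound uses exact optimality of the RCE, and we have not determined how far a small additional error reduces the cost. Second, the hard tables can be arbitrarily large, but their sensitive domain is larger still. We do not settle the cost when the input is promised to have far more tuples than possible values. Third, the lower bound does not cover unrestricted random access to disk blocks.

The results are asymptotic. We have not optimized the dependence on l or evaluated Steer experimentally.
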